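# Iteration Complexity of Primal-Relaxed Dual Global Optimization without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-relaxed dual algorithm is developed for programs that become convex when $d$ complicating variables are fixed, have $k$ coupling constraints, and have Lipschitz derivatives in the complicating variables. No constraint qualification is needed, and the primal problems may be infeasible. For fixed $d$ and $k$, the algorithm finds an $\epsilon$-feasible, $\epsilon$-optimal point, or proves infeasibility, in $O(\epsilon^{-\alpha}\log(1/\epsilon))$ iterations, where

$$\alpha=\min\Big\{\frac{d+k}{2},\ \frac{d(k+1)}{k+2}\Big\}<d .$$

The point is exactly feasible if all primal problems are feasible and have uniformly bounded multipliers. When the complicating variables may range over any compact set, the worst-case count is optimal up to a logarithmic factor in a model that charges for each convex subproblem. When they range over a cube, explicit lower bounds in this model show that the best exponent is $d/2+\Theta(\min\{d,k\})$ once $k$ exceeds an absolute constant, and that it tends to $d$ as $k\to\infty$.

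**Key Words.** Global optimization, biconvex programming, bilinear constraints, iteration complexity, $\epsilon$-optimal solutions.

## 1. Introduction

Many nonconvex programs are convex in most of their variables, $x$, once a few others, $y\in\mathbb R^d$, are fixed. Floudas and Visweswaran (Ref. 1), building on Geoffrion (Ref. 2), introduced the GOP algorithm for biconvex problems of this kind. Their Theorems 7.1 and 7.2 assert finite termination at an $\epsilon$-global optimum, provided that every primal problem is feasible and that optimal multipliers exist and are locally uniformly bounded. They give no bound on the number of iterations.

Related work falls into five groups: (a) extensions and surveys of GOP (Refs. 3 and 4); (b) convergence proofs for Lagrangian bounds with branching on $y$ (Refs. 5-7); (c) analyses of convergence order, in which reduced-space bounds reach second order only under additional assumptions (Refs. 8 and 9); (d) Lipschitzian methods (Ref. 10), including the nonconvex decomposition method of Zhang and Sun (Ref. 11), whose two-stage case takes $O(\epsilon^{-d})$ iterations under an exact penalty assumption; and (e) bounds of order $\epsilon^{-d/2}$ for problems whose nonconvexity lies in $d$ directions of the objective alone (Refs. 12 and 13). For general coupling constraints, the best previous exponent appears to be $d$, which is also the exponent of a uniform grid.

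In this paper the relaxed dual problem is reformulated. For data with Lipschitz derivatives in $y$, the conclusions of Ref. 1 are then strengthened in three respects.

(i) The hypotheses on feasibility and multipliers are removed, the constraints being met to within $\epsilon$. When those hypotheses hold, the constraints are met exactly.

(ii) For every fixed number $k$ of coupling constraints, the iteration count has an exponent strictly below $d$. The bound does not involve the dimension of $x$, and it holds even if the value function is discontinuous.

(iii) For methods that access the objective through convex subproblems, the count is optimal up to one logarithm over problems in which $y$ ranges over an arbitrary compact set. For large $k$, the second-order rate $\epsilon^{-d/2}$ is impossible for such methods, even on a cube with bilinear constraints and bounded multipliers.

Section 2 states the problem, and Section 3 derives the relaxed dual. Sections 4 and 5 develop two rules for choosing the iterates. The algorithm is given in Section 6 and its convergence theorem in Section 7. Section 8 proves the lower bounds. Section 9 shows by examples that the original GOP algorithm achieves neither (i) nor (ii).

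## 2. Statement of the Problem

The problem under study is

$$f^*=\min\{f(x,y):\ g(x,y)\le0,\ h(x,y)=0,\ x\in X,\ y\in Y\},\tag{1}$$

with $f^*=+\infty$ if it is infeasible. The sets $X\subset\mathbb R^n$ and $Y\subset[0,1]^d$ are nonempty and compact, and $X$ is convex. The vector $g$ has $m$ components and $h$ has $k-m$. Convex constraints on $x$ alone are placed in $X$, and constraints on $y$ alone are placed in $Y$, so neither kind counts toward $k$. It is assumed that one can test whether a cube meets $Y$ and, if so, find a common point.

Write $G=(f,g,h)$, with components indexed by $0,\dots,k$. Let $|\cdot|$ be the Euclidean norm. Let $\mathcal P$ be the set of $(k+1)\times d$ matrices whose rows have norm at most one, so that $|P^Tw|\le\|w\|_1$ for $P\in\mathcal P$.

***Conditions (B)***

(a) $G$ is continuous on $X\times Y$. For fixed $y$, the functions $f$ and $g$ are convex in $x$, and $h$ is affine in $x$.

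(b) For each $(x,y)\in X\times Y$, some $P\in\mathcal P$ satisfies

$$\|G(x,z)-G(x,y)-P(z-y)\|_\infty\le|z-y|^2\qquad\forall z\in Y.\tag{2}$$

Part (b) holds, after $G$ is divided by a constant, whenever $\nabla_yG$ is bounded and uniformly Lipschitz in $y$ on $X\times\operatorname{conv}Y$. This smoothness is an addition to the biconvexity *Conditions (A)* of Ref. 1, but it holds for the bilinear, quadratic and polynomial formulations treated there. Convexity in $y$ and differentiability in $x$ are not required.

**Definition 2.1.** An *$\epsilon$-solution* is a point of $X\times Y$ at which $f\le f^*+\epsilon$, all $g_i\le\epsilon$, and all $|h_i|\le\epsilon$.

The next condition is used only to obtain exact feasibility.

***Condition (R).*** There is a number $R$ such that, for each $y\in Y$, problem (1) with $y$ fixed has a finite value $v(y)$ and has multipliers $\mu\ge0$ and $\lambda$ with

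$$1+\|\mu\|_1+\|\lambda\|_1\le R,\qquad (f+\mu^Tg+\lambda^Th)(x,y)\ge v(y)\quad\forall x\in X.$$

By compactness of $Y$, the hypotheses of Theorem 7.1 of Ref. 1 imply Condition (R).

Convex subproblems are assumed to be solved exactly. Constants in $O(\cdot)$ depend only on $d$ and $k$, possibly exponentially.

## 3. Duality Theory

For $z\in Y$, the **Primal Problem** is the convex program

$$\min_{x\in X}\{f(x,z):\ g_i(x,z)\le\epsilon,\ |h_i(x,z)|\le\epsilon\ \ \forall i\}.\tag{3}$$

With this *tolerant form*, put $\eta=\epsilon$. Under Condition (R) one may instead use the *exact form*, in which the right-hand sides in (3) are zero, and put $\eta=\epsilon/R$.

A number $U$ is initialized at any $U_0>\max_{X\times Y}f+\epsilon$. Whenever (3) has a value below $U$, that value replaces $U$ and the solution becomes the incumbent. Define

$$G_U=(f-U+\epsilon,\ g,\ h),\qquad \Sigma=\{w\in\mathbb R^{k+1}:\|w\|_1=1\}.$$

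**Property 3.1.** After (3) has been solved at $z$ and $U$ has been updated, there is $w\in\Sigma$ with $w_0,\dots,w_m\ge0$ and

$$w^TG_U(x,z)\ge\eta\qquad\forall x\in X.\tag{4}$$

**Proof.** Consider the tolerant form, and let $W=\{w:\|w\|_1\le1,\ w_0,\dots,w_m\ge0\}$. Each $x\in X$ either violates a constraint of (3) or has $f(x,z)\ge U$. Hence

$$\min_{x\in X}\max_{w\in W}w^TG_U(x,z)\ge\epsilon.\tag{5}$$

The function in (5) is continuous, convex in $x$ and linear in $w$, and both sets are compact and convex. By the minimax theorem (Ref. 14), the two operations may be interchanged. The resulting $w$ is nonzero, and dividing it by $\|w\|_1\le1$ preserves (4).

In the exact form, $v(z)\ge U$. Thus $(1,\mu,\lambda)^TG_U(x,z)\ge\epsilon$ on $X$, and normalization gives (4). $\square$

Let $y^a$ and $w^a$ be the point and the multiplier of iteration $a$, and put

$$\Gamma(z,w;y,P)=w^TP(z-y)+|z-y|^2 .$$

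The **Relaxed Dual** is the feasibility problem

$$\text{find }(y,P)\in Y\times\mathcal P\quad\text{s.t.}\quad \Gamma(y^a,w^a;y,P)\ge\eta\quad\text{for all iterations }a.\tag{6}$$

**Property 3.2.** If (6) is infeasible, then every feasible point of (1) has $f>U-\epsilon$.

**Proof.** Suppose that $(x,y)$ is feasible with $f(x,y)\le U-\epsilon$, and take $P$ from (2). Let $U_a\ge U$ be the value of $U$ at iteration $a$. The signs of $w^a$ give $(w^a)^TG_{U_a}(x,y)\le0$. Subtracting this from (4) and using (2),

$$\eta\le (w^a)^T[G(x,y^a)-G(x,y)]\le\Gamma(y^a,w^a;y,P).$$

Thus $(y,P)$ solves (6). $\square$

**Remark 3.1.** In Ref. 1, each Lagrange function is minimized over $x$ separately. In (6), all cuts share one matrix $P$, which stands for the Jacobian at a hypothetical better solution. This is the source of the improved exponent.

It remains to choose the points $y^a$ so that (6) soon becomes infeasible. The rules below do so whatever vectors $w^a\in\Sigma$ are returned.

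## 4. Mathematical Properties

Throughout Sections 4 and 5, $0<\eta\le1$. For $0<\gamma\le1$, a grid of mesh $\gamma/(k+1)$ in $\mathbb R^{k+1}$ divides the $k$-dimensional surface $\Sigma$ into $O(\gamma^{-k})$ parts, each of $\ell_1$-diameter at most $\gamma$. These parts are called *$\gamma$-classes*.

### 4.1. Packings

**Definition 4.1.** An *$\eta$-packing* is a family of triples $(y^a,w^a,P^a)\in[0,1]^d\times\Sigma\times\mathcal P$ such that

$$\Gamma(y^a,w^a;y^b,P^b)\ge\eta\qquad\text{whenever }a\ne b.$$

The largest size of such a family is denoted by $\mathcal N(\eta)$. It depends only on $d$, $k$ and $\eta$.

**Property 4.1.** (a) $\mathcal N(\eta)\le2^d\mathcal N(2\eta)$. (b) $\mathcal N(\eta)=O(\eta^{-(d+k)/2})$.

**Proof.** (a) Divide the unit cube into $2^d$ cubes of side $1/2$, and dilate each onto the unit cube. The linear term of $\Gamma$ is doubled and its quadratic term is quadrupled. Each part of an $\eta$-packing therefore becomes a $2\eta$-packing.

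(b) Put $\gamma=\sqrt\eta$ and $p^a=(P^a)^Tw^a$. Let $a\ne b$ have their multipliers in the same $\gamma$-class, and let $\Delta=y^a-y^b$. Adding the packing inequalities for $(a,b)$ and $(b,a)$ gives

$$2\eta\le(p^b-p^a)^T\Delta+2\gamma|\Delta|+2|\Delta|^2\le(p^b-p^a+3\Delta)^T\Delta+\eta .$$

Since $4r^Ts\le|r+s|^2$ for all vectors $r,s$, it follows that

$$|(4y^a-p^a)-(4y^b-p^b)|^2\ge4\eta .$$

The points $4y^a-p^a$ lie in $[-1,5]^d$, so each class accounts for $O(\eta^{-d/2})$ triples. There are $O(\eta^{-k/2})$ classes. $\square$

The combination of point and slope in (b) is the device of Minty (Ref. 15). A related device underlies Dudley's approximation of convex sets (Ref. 16).

### 4.2. Greedy Selection

The function $\Gamma$ is Lipschitz on its domain. Hence there is a set $H\subset Y\times\mathcal P$ of size $O(\eta^{-d(k+2)})$ such that each $(y,P)\in Y\times\mathcal P$ has a neighbor $s\in H$ with

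$$|\Gamma(z,w;y,P)-\Gamma(z,w;s)|\le\eta/2\qquad\forall z\in Y,\ w\in\Sigma.\tag{7}$$

A pair $(z,w)$ is said to *remove* $s$ if $\Gamma(z,w;s)<\eta/2$.

**Rule G.** Let $S$ consist of the elements of $H$ not yet removed, and stop if $S$ is empty. Otherwise, among the $y$-components of the elements of $S$, choose a point $z$ that maximizes

$$\min_{w\in\Sigma}\ \#\{s\in S:(z,w)\text{ removes }s\}.\tag{8}$$

This is the halving strategy of query learning (see Ref. 17), applied to (6).

**Property 4.2.** Rule G stops after $O(\mathcal N(\eta)\log(2/\eta))$ iterations, and (6) is then infeasible.

**Proof.** Let $K$ be the maximum of (8). For each $s=(y^s,P^s)\in S$, let $w^s$ attain the minimum in (8) at $z=y^s$. The pair $(y^s,w^s)$ removes $s$ itself and at most $K-1$ other elements of $S$.

Join two distinct elements of $S$ if the pair attached to one removes the other. This graph has at most $(K-1)|S|$ edges. By Turán's theorem (Ref. 18), a graph with $N$ vertices and average degree $\bar d$ has an independent set of size at least $N/(\bar d+1)$. There is thus an independent set of size at least $|S|/(2K)$.

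The triples $(y^s,w^s,P^s)$ of this set form an $\eta/2$-packing, so

$$K\ge\frac{|S|}{2\mathcal N(\eta/2)}.$$

Consequently $S$ is empty after at most $1+2\mathcal N(\eta/2)\ln|H|$ iterations, and Property 4.1(a) gives the stated count. When $S$ is empty, (7) shows that every $(y,P)$ violates a constraint of (6). $\square$

**Remark 4.1.** The removal conditions are linear in $w$, so (8) can be evaluated by enumerating the faces of a hyperplane arrangement in $\mathbb R^{k+1}$. For fixed $d$ and $k$, this work is polynomial in $1/\eta$ and independent of $n$, but its degree is high. The next rule needs only sorting.

## 5. Partition of the y-Space in the Relaxed Dual

A cube can be discarded if nearly the same multiplier has been observed on both sides of it in every coordinate direction.

**Lemma 5.1.** Let $Q$ be a closed axis-parallel cube of side $\delta$ containing an iterate $y^a$, and put $\gamma=\eta/(9d\delta)$. Problem (6) has no solution with $y\in Q$ in either of the following cases.

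(a) $\delta\le\eta/(3d)$.

(b) For each $i\le d$ and each sign $\sigma=\pm1$, there are an iteration $b$ and a number $t\in[2d\delta,\gamma]$ with $y^b\in Q+\sigma te_i$ and $\|w^b-w^a\|_1\le\gamma$.

**Proof.** Suppose that $(y,P)$ solves (6) with $y\in Q$. In case (a),

$$\Gamma(y^a,w^a;y,P)\le\sqrt d\,\delta+d\delta^2<\eta,$$

a contradiction.

In case (b), let $p=P^Tw^a$. Choose $i$ and $\sigma$ with $\sigma p_i=-\|p\|_\infty$, and take the corresponding $b$ and $t$. Then $\Delta=y^b-y$ equals $\sigma te_i+\zeta$ with $\|\zeta\|_\infty\le\delta$. Since $t\ge2d\delta$,

$$p^T\Delta\le-\tfrac t2\|p\|_\infty,\qquad|\Delta|\le\tfrac32t .$$

Using $t\le\gamma$, constraint $b$ of (6) yields

$$0\le p^T\Delta+\gamma|\Delta|+|\Delta|^2\le-\tfrac t2\|p\|_\infty+\tfrac32\gamma t+\tfrac94\gamma t .$$

Thus $\|p\|_\infty\le15\gamma/2$. As $\delta\le\gamma/2$,

$$\Gamma(y^a,w^a;y,P)\le\tfrac{15}2d\gamma\delta+d\delta^2\le8d\gamma\delta<\eta,$$

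which contradicts constraint $a$. $\square$

**Rule P.** Proceed through the levels $\delta=1,\frac12,\frac14,\dots$, with $[0,1]^d$ active at the first level. At each level, perform one iteration at a point of $Q\cap Y$ for every active cube $Q$. Then stop if $\delta\le\eta/(3d)$.

Otherwise let $\gamma=\eta/(9d\delta)$, which is below $1/3$. For each $i\le d$, sort the active cubes into groups. Two cubes belong to the same group when:

(a) their lower corners agree in all coordinates other than $i$;

(b) the $i$th coordinates of these corners lie in the same interval $[j\gamma,(j+1)\gamma)$, with $j$ an integer;

(c) their multipliers lie in the same $\gamma$-class.

Order each group by coordinate $i$, and mark its first $2d$ and last $2d$ cubes. Divide every cube that is marked for some $i$ into $2^d$ equal closed cubes. Those that meet $Y$ are active at the next level.

**Property 5.1.** When Rule P stops, (6) is infeasible. The number of iterations is $O(\eta^{-\beta})$, where

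$$\beta=\max\Big\{d-1,\ \frac{d(k+1)}{k+2}\Big\},$$

with an additional factor $\log(2/\eta)$ if $d=k+2$.

**Proof.** For each $i$, an unmarked cube has at least $2d$ members of its group on either side. The farthest member on each side is displaced by an amount in $[2d\delta,\gamma]$, so Lemma 5.1(b) applies. Lemma 5.1(a) applies at the last level. The cubes of these two kinds cover $Y$, so (6) is infeasible.

At level $\delta$ there are $O(\delta^{1-d}\gamma^{-1}\gamma^{-k})$ groups, each producing at most $4d$ marks. The number of cubes active at the next level is therefore

$$O\big(\min\{\delta^{-d},\ \delta^{k+2-d}\eta^{-k-1}\}\big).$$

If $d<k+2$, use the first term for $\delta\ge\delta_*=\eta^{(k+1)/(k+2)}$ and the second for $\delta<\delta_*$. Both geometric sums are $O(\delta_*^{-d})$.

If $d\ge k+2$, sum the second term over $\delta>\eta/(3d)$. The sum is $O(\eta^{1-d})$ for $d>k+2$, and $O(\eta^{1-d}\log(2/\eta))$ for $d=k+2$. $\square$

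**Property 5.2.** $\mathcal N(\eta)=O(\eta^{-\alpha})$, where $\alpha=\min\{(d+k)/2,\ d(k+1)/(k+2)\}$.

**Proof.** Note that $\alpha=\frac d2+\frac k2\min\{1,\frac d{k+2}\}$. For $d\ge k+2$, apply Property 4.1(b).

For $d<k+2$, take an $\eta$-packing. Its points $y^a$ are distinct. Run Rule P on $Y=\{y^a\}$, returning $w^a$ whenever $y^a$ is selected. If some $y^b$ were never selected, then $(y^b,P^b)$ would solve (6), contrary to Property 5.1. The size of the packing is thus at most the number of iterations, which is $O(\eta^{-\alpha})$. $\square$

## 6. The Global Optimization Algorithm

**STEP 0 –** *Initialization.* Choose $\epsilon$, the form of the primal problem, and Rule G or Rule P. Set $\eta$ as in Section 3, and set $U=U_0$ and $a=1$.

**STEP 1 –** *Primal problem.* Obtain $y^a$ from the rule and solve (3) at $z=y^a$. Update $U$ and the incumbent.

**STEP 2 –** *Multiplier.* Obtain $w^a$ as in Property 3.1 and pass it to the rule.

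**STEP 3 –** *Check for convergence.* If the rule has not stopped, increase $a$ and return to Step 1. Otherwise return the incumbent. If there is none, declare (1) infeasible.

An iteration involves at most two convex programs in $x$, namely (3) and (5). Unlike in Ref. 1, combinations of bounds on $x$ are not enumerated.

## 7. Finite ϵ-Convergence and ϵ-Global Optimality

**Theorem 7.1.** Let Conditions (B) hold and let $0<\epsilon\le1/2$.

(i) In tolerant form, the algorithm returns an $\epsilon$-solution or correctly declares (1) infeasible.

(ii) With Rule G, the number of iterations is

$$O\big(\mathcal N(\epsilon)\log(1/\epsilon)\big)=O\big(\epsilon^{-\alpha}\log(1/\epsilon)\big).$$

(iii) With Rule P, the number of iterations is $O(\epsilon^{-\beta})$, with an additional factor $\log(1/\epsilon)$ if $d=k+2$. Here $\beta<d$, and $\beta=\alpha$ when $d\le k+2$. On average, the rule uses $O(\log(1/\epsilon))$ operations and $O(1)$ cube tests per iteration.

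(iv) If Condition (R) also holds, the exact form returns a feasible point with $f\le f^*+\epsilon$. The counts in (ii) and (iii) then hold with $\epsilon/R$ in place of $\epsilon$.

**Proof.** The iteration counts follow from Properties 4.2, 5.1 and 5.2. The work of Rule P consists of $d$ sorts per level and at most $2^d$ cube tests per marked cube.

At termination (6) is infeasible. By Property 3.2, all feasible points have $f>U-\epsilon$. If there is no incumbent, then $U-\epsilon>\max f$, so no feasible point exists. Otherwise the incumbent has value $U\le f^*+\epsilon$ and satisfies the constraints of the primal problem that produced it. This proves (i) and (iv). $\square$

**Remark 7.1.** Under the hypotheses of Ref. 1 all optimal multipliers are uniformly bounded, and $R$ need not be known. Start with $R=1$, and double $R$ and restart whenever a multiplier violates the current bound. The bounds in powers of $R/\epsilon$ sum geometrically.

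**Remark 7.2.** Smoothness in $y$ is needed only for the count. Without (2), uniform continuity gives a side $\delta$ such that each $G_i(x,\cdot)$ varies by less than $\eta$ on the part of $Y$ in any cube of that side. After one iteration in each cube of a $\delta$-grid that meets $Y$, the subtraction in the proof of Property 3.2 gives the same conclusion.

## 8. Lower Bounds

Suppose that a method knows all data of (1) except an additive term $\phi(u)$ of the objective. Here $u\in\mathbb R^q$ is a subvector of $x$, and $\phi$ is convex and twice continuously differentiable.

In one *call*, the method names a nonempty compact convex set $Z$, whose points $\zeta$ include the coordinates $u$. It also names a continuous convex function $\Psi(\zeta,s)$ on $Z\times\mathbb R$ that is nondecreasing in $s$. It receives the least-norm minimizer of $\Psi(\zeta,\phi(u))$ on $Z$, together with the value, gradient and Hessian of $\phi$ there. All other computation is free.

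Calls cover function evaluations, primal problems, Lagrangian subproblems, and convex relaxations of the bilinear terms. An iteration of Section 6 costs at most two calls, since multipliers can be computed after $\phi$ is replaced by its linearization at the minimizer.

A method may be randomized. It must return an $\epsilon$-solution of each feasible problem with probability at least $1/2$. Its cost is the largest number of calls that it makes.

### 8.1. Optimality of Rule G

The first lemma uses the hidden-perturbation argument of Nemirovski and Yudin (Ref. 19). The perturbation is chosen to preserve convexity in $x$.

**Lemma 8.1.** Let $0<\eta\le1$, and let $(y^b,P^b)\in Y\times\mathcal P$ for $b=1,\dots,N$. Suppose that each $z\in Y$ has a nonnegative $w\in\Sigma$ for which the numbers $\Gamma(z,w;y^b,P^b)$ are all nonnegative, and all but at most one are at least $\eta$. Let $u^1,\dots,u^N\in\mathbb R^q$ be unit vectors at mutual distance at least $r$.

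If $\epsilon\le\eta r^2/(2000\sqrt d)$, then every method needs at least $N/2-1$ calls on some problem with the following features:

(a) $X$ is a polytope in $\mathbb R^n$, where $n=(k+1)(d+1)+q+1$;

(b) $f$ is biconvex, and the coupling constraints are $k$ biaffine inequalities;

(c) Conditions (B) hold, every primal problem has a Slater point, and all optimal multipliers satisfy Condition (R) with $R=2$.

**Proof.** *Construction.* With $\mathbf 1$ the vector of ones, define affine maps $A^b:\mathbb R^d\to\mathbb R^{k+1}$ by

$$A^b(y)=P^b(y-y^b)+\big(|y^b|^2-2y^Ty^b\big)\mathbf 1 .$$

Identify affine maps with their coefficients. Let $x=(A,u,\tau)$ range over

$$X=\operatorname{conv}\{(A^b,u^b):1\le b\le N\}\times[0,3\sqrt d\,],$$

and set

$$f=|y|^2+A_0(y)+\tau+\phi(u),\qquad g_i=A_i(y)-A_0(y)-\tau\quad(1\le i\le k).$$

Put $\Lambda=\eta r^2/216$ and

$$\phi_0(u)=\frac\eta4\big(|u|^2-1\big),\qquad\phi_b(u)=\phi_0(u)-\Lambda\Big(1-\frac{9|u-u^b|^2}{r^2}\Big)_+^3 .$$

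The Hessian of $(1-|u|^2)_+^3$ is at most $6I$. Hence $\nabla^2\phi_b\succeq(\eta/2-54\Lambda/r^2)I=(\eta/4)I$, and $\phi_b$ is convex. It agrees with $\phi_0$ outside the closed ball $B_b$ of radius $r/3$ about $u^b$. These balls are disjoint. Problem $b$ is the one with $\phi=\phi_b$.

The $y$-gradients of $f$ and $g_i$ have norms at most $1+2\sqrt d$ and $2$. Conditions (B) thus hold after division by $3\sqrt d$. The rest of the proof uses the undivided functions, for which the tolerance is $\epsilon'=3\sqrt d\,\epsilon<\Lambda/2$.

Since $|A_i(y)-A_0(y)|\le2\sqrt d$, the choice $\tau=3\sqrt d$ gives a Slater point, and optimal points have $\tau\le2\sqrt d$. The coefficient $1-\|\mu\|_1$ of $\tau$ in the optimal Lagrange function is therefore nonnegative. This proves (a)-(c).

*Location of the solutions.* Let $(x,y)\in X\times Y$ satisfy $g_i\le\epsilon'$ for all $i$. Write $(A,u)=\sum_b\theta_b(A^b,u^b)$ as a convex combination. Take $w$ from the hypothesis at $z=y$. Let $a$ be the exceptional index, or any index if there is none.

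For $i=0,\dots,k$ we have $f\ge|y|^2+A_i(y)+\phi(u)-\epsilon'$. Averaging with the weights $w_i$ gives

$$f\ge\sum_b\theta_b\Gamma(y,w;y^b,P^b)+\phi(u)-\epsilon'\ge\eta(1-\theta_a)+\phi(u)-\epsilon'.$$

Moreover,

$$|u|^2-1\ge-2|u-u^a|\ge-4(1-\theta_a).$$

Hence $f\ge-\epsilon'$ whenever $\phi(u)=\phi_0(u)$.

In problem $b$, the point $x=(A^b,u^b,0)$, $y=y^b$ is feasible and has value $-\Lambda<-2\epsilon'$. Every $\epsilon'$-solution of problem $b$ must therefore have $u\in B_b$.

*Number of calls.* Suppose that the answer to a call for $\phi_0$ has $u\notin B_b$. The convex objectives for $\phi_0$ and $\phi_b$ agree near this point, so it minimizes both. Their convex solution sets also agree near it, so it has least norm in both. The call thus has the same answer for $\phi_b$.

Fix the random choices of a method of cost $T$, and run it on $\phi_0$ for at most $T$ calls. Its answers and its output meet at most $T+1$ of the balls. For every other $b$, the run on problem $b$ is identical and fails. The success probability, averaged over $b$, is at most $(T+1)/N$. Hence $T\ge N/2-1$. $\square$

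**Theorem 8.1.** For all $d\ge1$ and $k\ge0$ there is $c>0$ with the following property. For all small $\epsilon$, every method needs at least $c\,\mathcal N(\epsilon)$ calls on some problem with finite $Y$ that satisfies Conditions (B) and Condition (R) with $R=2$. Thus, over problems with arbitrary compact $Y$ and arbitrary $n$, Rule G is optimal within a factor $O(\log(1/\epsilon))$.

**Proof.** Put $\eta=2000\sqrt d\,\epsilon$ and take a largest $\eta$-packing. Some closed orthant contains $N\ge2^{-k-1}\mathcal N(\eta)$ of its multipliers. Keep these triples. By changing the signs of coordinates of all $w^a$, and of the matching rows of all $P^a$, we may assume that $w^a\ge0$.

Apply Lemma 8.1 with $Y=\{y^a\}$, with the coordinate vectors of $\mathbb R^N$ as the $u^b$, and with $r=1$. By Property 4.1(a), $N$ is at least a constant multiple of $\mathcal N(\epsilon)$. Finally, grids with $P^a=0$ show that $\mathcal N(\eta)\to\infty$ as $\eta\to0$, so $N/2-1\ge N/4$ for small $\epsilon$. $\square$

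### 8.2. Explicit Bounds on the Cube

The next lemma represents a long linear order in a fixed dimension, with a margin that decays slowly. Its first step is the known cubic-logarithmic bound on the approximate rank of the greater-than matrix (see Ref. 20). Its second step is a self-similar construction modeled on the Heisenberg group law. That step is suggested by the vertical curves of large Hausdorff dimension studied by Antonelli and Young (Ref. 21).

**Lemma 8.2.** There is an absolute constant $C_0$ such that each integer $t\ge1$ has a dimension $D\le C_0t^3$ and a constant $c_t>0$ with the following property. For every $M\ge2$, there are probability vectors $\xi_1,\dots,\xi_M\in\mathbb R^D$ and vectors $s_1,\dots,s_M\in[-1,1]^D$ with

$$\operatorname{sign}(I-J)\ \xi_I^Ts_J\ge c_tM^{-8/t}\qquad(I\ne J).$$

**Proof.** *One digit.* Write $i,j\in\{0,\dots,2^t-1\}$ as binary strings of length $t$. Take orthonormal vectors $e_\omega$ indexed by binary strings, and set

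$$p_i=\sum_{l=1}^t(2i_l-1)\,e_{i_1\cdots i_{l-1}(1-i_l)},\qquad p'_j=\sum_{l=1}^te_{j_1\cdots j_l}.$$

Only the first position at which $i$ and $j$ differ contributes to $p_i^Tp'_j$. This product therefore equals $\operatorname{sign}(i-j)$, with $\operatorname{sign}0=0$. All these vectors have squared norm $t$.

The Johnson-Lindenstrauss lemma (Ref. 22) states that, for $0<\theta<1$ and any $N\ge2$ vectors, some linear map into dimension $O(\theta^{-2}\log N)$ preserves their squared norms within factors $1\pm\theta$. Apply it to all $p_i\pm p'_j$ with $\theta=1/(8t)$, and keep the same names for the images. These lie in dimension $D_0=O(t^3)$, with an absolute constant. By polarization, the numbers $E(i,j)=p_i^Tp'_j$ satisfy

$$|E(i,j)-\operatorname{sign}(i-j)|\le\theta t=1/8 .$$

*Many digits.* Let $L=\lceil t^{-1}\log_2M\rceil$ and $\rho=1/16$. From now on, let $i_1,\dots,i_L$ and $j_1,\dots,j_L$ be the digits of $I-1$ and $J-1$ in base $2^t$, most significant first. Define

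$$
\begin{aligned}
F(I,J)={}&\sum_{l\ge l'}\rho^{l+l'}\big[E(i_l,j_{l'})-E(i_l,i_{l'})\big]\\
&+\sum_{l<l'}\rho^{l+l'}\big[E(i_l,j_{l'})-E(j_l,j_{l'})\big].
\end{aligned}
$$

Let $\nu$ be the first position at which the digits differ. Every bracket with $\min\{l,l'\}<\nu$ vanishes. The bracket with $l=l'=\nu$ has the sign of $I-J$ and magnitude at least $3/4$. Every other bracket has magnitude at most $9/4$. Therefore

$$\operatorname{sign}(I-J)F(I,J)\ge\rho^{2\nu}\Big[\frac34-\frac94\Big(\frac1{(1-\rho)^2}-1\Big)\Big]\ge\frac{\rho^{2L}}4\ge2^{-10}M^{-8/t}.$$

On the other hand,

$$F(I,J)=\Big(\sum_l\rho^lp_{i_l}\Big)^T\Big(\sum_l\rho^lp'_{j_l}\Big)-F_1(I)-F_2(J),$$

where $|F_1|,|F_2|\le1$. Thus $F(I,J)$ is an inner product of two vectors in $\mathbb R^{D_0+2}$, one depending on $I$ and the other on $J$. Their norms are bounded in terms of $t$ alone.

Scale these by a factor depending only on $t$ to obtain vectors $\xi'_I$ and $s'_J$ with $\|\xi'_I\|_1\le1$ and $\|s'_J\|_\infty\le1$. Then take

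$$\xi_I=\big((\xi'_I)_+,\ (-\xi'_I)_+,\ 1-\|\xi'_I\|_1\big),\qquad s_J=(s'_J,\,-s'_J,\,0).\qquad\square$$

**Theorem 8.2.** Let $0\le d_1\le d$ and $t\ge1$ be integers with $k\ge C_0d_1t^3$, and let

$$0<\kappa<\kappa_0=\frac{d-d_1}2+\frac{d_1t}{t+8}.$$

There is an $n$, independent of $\epsilon$, such that for all small $\epsilon$ every method needs at least $\epsilon^{-\kappa}$ calls on some problem with $Y=[0,1]^d$ and with features (a)-(c) of Lemma 8.1.

**Proof.** For small $\eta$, put

$$K_1=\lfloor c'\eta^{-t/(t+8)}\rfloor,\qquad K_2=\lfloor\eta^{-1/2}/2\rfloor,\qquad\gamma=c_t(2K_1+1)^{-8/t}.$$

Choose $c'>0$, depending only on $d$ and $t$, so that $\gamma/(2dK_1)\ge\eta$.

Let $y^b$ run through the grid with coordinates $b_i/K_1$ $(1\le b_i\le K_1)$ for $i\le d_1$, and $b_i/K_2$ $(1\le b_i\le K_2)$ for $i>d_1$. The number $N$ of grid points is of exact order $\eta^{-\kappa_0}$.

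Apply Lemma 8.2 with $M=2K_1+1$, and reserve $d_1$ disjoint blocks of $D$ indices in $\{0,\dots,k\}$. For $i\le d_1$, let column $i$ of $P^b$ contain $s_{2b_i}$ in block $i$. Let all other entries be zero. Then $P^b\in\mathcal P$.

Given $z\in[0,1]^d$, put $I_i=2\lfloor K_1z_i\rfloor+1$. Let $w$ contain $\xi_{I_i}/d_1$ in block $i$ and zeros outside the blocks. If $d_1=0$, take any nonnegative $w\in\Sigma$. We have $I_i>2b_i$ when $z_i\ge y^b_i$, and $I_i<2b_i$ otherwise. Hence

$$\Gamma(z,w;y^b,P^b)\ge\frac\gamma d\sum_{i\le d_1}|z_i-y^b_i|+|z-y^b|^2\ge0 .$$

With at most one exception, each grid point differs from $z$ by at least half the mesh in some coordinate. For such a point, this lower bound on $\Gamma$ is at least

$$\min\{\gamma/(2dK_1),\ 1/(4K_2^2)\}\ge\eta .$$

The hypothesis of Lemma 8.1 thus holds.

For $q\ge2$, the unit sphere of $\mathbb R^q$ contains $N$ points at mutual distance at least $r=c''N^{-1/(q-1)}$, where $c''>0$ depends only on $q$. Lemma 8.1 therefore applies with $\epsilon$ equal to a constant multiple of $\eta^{1+2\kappa_0/(q-1)}$. It remains to fix $q$ so large that

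$$\frac{\kappa_0}{1+2\kappa_0/(q-1)}>\kappa.\qquad\square$$

Let $\alpha^*(d,k)$ be the infimum of the numbers $\kappa$ for which $O(\epsilon^{-\kappa})$ calls suffice, uniformly in $n$, on problems satisfying Conditions (B) with $Y=[0,1]^d$.

**Corollary 8.1.** For all $d$ and $k$, we have $d/2\le\alpha^*\le\alpha<d$. There are absolute constants $c,C,k_0>0$ such that, for $k\ge k_0$,

$$c\min\{d,k\}\le\alpha^*-\frac d2\le\frac12\min\{d,k\},\qquad\alpha^*\ge d\Big(1-C\,(d/k)^{1/3}\Big).$$

**Proof.** The upper bounds follow from Theorem 7.1. For the lower bounds, apply Theorem 8.2 three times.

First, $d_1=0$ gives $\kappa_0=d/2$.

Second, $t=9$ and $d_1=\min\{d,\lfloor k/(729C_0)\rfloor\}$ give $\kappa_0=d/2+d_1/34$.

Third, $d_1=d$ and $t=\lfloor(k/(C_0d))^{1/3}\rfloor$ give the last inequality with $C=8C_0^{1/3}$. If this $t$ is zero, that inequality is trivial. $\square$

## 9. Illustration for Bilinear and Quadratic Problems

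### 9.1. Example: Unbounded Multipliers

Consider

$$\min\ -x_1\quad\text{s.t.}\quad x_2=yx_1,\quad 2yx_2=x_1,\quad x\in[0,1]^2,\quad y\in[0,1].$$

Conditions (A) of Ref. 1 hold, and $x=0$ is feasible for every $y$. The constraints imply $x_1(2y^2-1)=0$. Thus $v(1/\sqrt2)=-1$, and $v(y)=0$ elsewhere.

All subproblems of GOP are linear programs here. If GOP starts at a rational point and uses basic solutions and multipliers, then all its iterates are rational. Its upper bound stays at zero, so for $\epsilon<1$ it never finds an $\epsilon$-optimal point.

The multipliers are unbounded near $1/\sqrt2$. Otherwise, passing to the limit in $f+\lambda^Th\ge0$ would give $v(1/\sqrt2)\ge0$. The multiplier hypothesis therefore does not follow from Conditions (A), contrary to Remark 7.1 of Ref. 1. With $d=1$ and $k=2$, Rule P finds an $\epsilon$-solution in $O(\epsilon^{-3/4})$ iterations.

### 9.2. Example: Iteration Count of GOP

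Let $f=|x-y|^2$, $X=[-1,2]^d$, $Y=[0,1]^d$ and $k=0$. The primal solution at $y^a$ is $x=y^a$, with value zero and zero multipliers.

With $\Delta=y^a-y$, the linearized Lagrange function of Ref. 1 is $|\Delta|^2+2\Delta^T(x-y^a)$. Its minimum over $X$ is at most

$$|\Delta|^2-2\|\Delta\|_1\le-\|\Delta\|_\infty .$$

The lower bound of GOP is consequently at most $-\max_y\min_a\|y-y^a\|_\infty$. Termination requires the cubes of side $2\epsilon$ centered at the iterates to cover $Y$, which takes at least $(2\epsilon)^{-d}$ iterations. Rule G takes $O(\epsilon^{-d/2}\log(1/\epsilon))$ iterations.

## Conclusions

For problems that are convex in $x$ and have Lipschitz derivatives in $y$, a relaxed dual whose cuts share one Jacobian gives $\epsilon$-solutions without a constraint qualification. For every fixed number of coupling constraints, the exponent of the iteration count is below $d$. Under the feasibility and multiplier hypotheses of Ref. 1, the solution is exactly feasible.

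In the model of Section 8, and over arbitrary compact sets $Y$, the packing number $\mathcal N(\epsilon)$ determines the worst-case number of convex subproblems up to a logarithmic factor. On the cube, $\alpha^*/d$ tends to $1/2$ as $k/d\to0$ and to $1$ as $k/d\to\infty$. For fixed $k\ge1$, the exact growth rate of $\mathcal N$ is not determined here, nor is it shown that the cube is as hard as the worst compact set.
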